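# On the Chu–Su Region for the Cognitive Interference Channel with Unidirectional Destination Cooperation: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chu and Su stated an achievable rate region for the discrete memoryless cognitive interference channel with unidirectional destination cooperation (DM-CIFC-UDC), together with four rules for dropping rate constraints. We give a short, self-contained proof of this region, including its boundary and the first three rules. The fourth rule is false as stated. We give a counterexample, and we prove the rule when the input of the cooperating destination is constant.

One conditional first-moment estimate governs precoding, quantization and both decoders. The proof uses no typical sets, covering lemma, second-moment calculation or termination blocks.

*Index Terms*—Backward decoding, cognitive interference channel, likelihood encoder, list decoding, relay channel.

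## I. INTRODUCTION

In the *cognitive interference channel* of Devroye et al. [3], two senders share a medium and the second knows the message of the first. Chu [4] added a second form of cooperation by letting the second destination act as a relay for the first. For this model, Chu and Su [1, Theorem 1] combined Gel'fand–Pinsker precoding [13], Marton binning [14], and the decode-and-forward and compress-and-forward strategies of Cover and El Gamal [15] in one inner bound.

Their proof analyzes these ingredients separately. It has a covering lemma, a mutual covering lemma based on a variance computation, eleven decoding error events, and a special procedure for starting the backward decoder. The conference version [2] refers to [1] for the proof, and we know of no other. General coding theorems for acyclic networks have since been obtained by Lee and Chung [8] and by Liu and Li [9]. We do not invoke them.

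In this paper, all four searches through the codebook use one weight, and one lemma bounds its conditional mean. Two changes to the code shorten the rest of the argument. First, the relay forwards the bin index of the public cognitive codeword along with its message. The ways in which a decoder can be wrong then correspond exactly to the decoding constraints of the theorem. Second, destination 1 decodes to a list, which an outer code resolves at the end. It therefore needs neither an initial condition nor strict inequalities.

One clause of [1, Theorem 1] cannot be proved, because it is false. It drops the constraint under which the relay decodes the primary user's public message, even when the relay has to forward that message. We prove this clause for a constant relay input, and every other assertion of the theorem as stated.

Section II fixes the model. Section III states the theorem and constructs the code. Section IV gives the counterexample, Section V compares the proof with earlier ones, and Section VI concludes. The Appendices contain two lemmas and the analysis of a single block.

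## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Alphabets are finite and logarithms are binary. Expressions such as $p(x^n|y^n)$ denote memoryless extensions. Conditional distributions given null events are fixed arbitrarily. An index of rate $R$ takes $\lceil 2^{nR}\rceil$ values. A set of random variables is identified with the tuple of its members, and

$$U=(U_{1p},U_1,U_{2p},U_2).$$

The symbol $o(n)$ denotes a possibly random quantity whose ratio to $n$ tends to zero in probability. The letters $H$ and $I$ without arguments are constants defined in Theorem 1.

### B. Definitions and Channel Model

*Definition 1:* A DM-CIFC-UDC is a memoryless channel $p(y_1,y_2|x_1,x_2,x_3)$ with independent uniform messages $W_1,W_2$. Sender 1 chooses $X_1^n$ from $W_1$, and sender 2 chooses $X_2^n$ from $(W_1,W_2)$. Destination 2 chooses each symbol of $X_3^n$ from the strictly earlier symbols of $Y_2^n$. Destination $k$ estimates $W_k$ from $Y_k^n$.

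*Definition 2:* The capacity region is the closure of the set of rate pairs at which both average error probabilities can be made to vanish. Any subset of it is called an achievable rate region.

## III. A SHORT PROOF OF THE ACHIEVABLE RATE REGION

The rate splitting and the superposition order are those of [1]. We also draw on the following ideas.

- **Likelihood Weights:** Selecting codewords by likelihood ratios, and applying Jensen's inequality given the transmitted codewords, is the technique of Yassaee, Aref and Gohari [5]. It is the closest precedent for our analysis.
- **An Idealized Distribution:** We compare the code with a distribution under which the transmitted words are i.i.d., as do Song, Cuff and Poor [7]. Making the comparison through fidelity follows Yassaee [6].
- **Backward Decoding without Termination:** Backward decoding is due to Willems [10], and resolving a list by a random subcode is standard. Salek and Smith [11] similarly dispense with the terminal variable of a backward recursion at a vanishing cost in rate.
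- **Choosing What to Decode:** Destination 1 decodes a set of layers that maximizes information minus rate. This is related to the maximum decodable subset of Motahari and Khandani [12].

*Theorem 1 (Chu and Su [1], with rule (d) corrected):* Let $p$ factor as

$$\begin{aligned}
&p(u_{1p})\,p(u_1|u_{1p})\,p(v_1|u_{1p},u_1)\,p(u_{2p}|u_{1p})\,p(u_2,v_{12},v_2|u_{1p},u_1,v_1,u_{2p})\\
&\times p(x_1|u_{1p},u_1,v_1)\,p(x_2|u,v_1,v_{12},v_2)\,p(x_3|u_{1p},u_{2p})\\
&\times p(y_1,y_2|x_1,x_2,x_3)\,p(\hat y_2|u,x_3,y_2),
\end{aligned}\tag{III.1}$$

and put

$$\begin{aligned}
A&=I(V_1;U_2|U_{1p},U_1,U_{2p}), & B&=I(Y_1,V_1,V_{12};\hat Y_2|U,X_3),\\
C&=I(Y_2;\hat Y_2|U,X_3), & D&=I(Y_1;U,V_1,V_{12},X_3),\\
E&=I(Y_1;V_1,U_{2p},U_2,V_{12},X_3|U_{1p},U_1), & F&=I(Y_1;V_1,V_{12},X_3|U),\\
G&=I(Y_1,\hat Y_2;V_1,V_{12}|U,X_3), & H&=I(Y_1;U_{2p},U_2,V_{12},X_3|U_{1p},U_1,V_1),\\
I&=I(Y_1;V_{12},X_3|U,V_1), & J&=I(Y_1,\hat Y_2;V_{12}|U,V_1,X_3),\\
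K&=I(Y_2;U_1,U_2,V_2|U_{1p},U_{2p},X_3), & L&=I(Y_2;U_2,V_2|U_{1p},U_1,U_{2p},X_3),\\
M&=I(Y_2;V_2|U,X_3).
\end{aligned}$$

Let $R_{1P},R_{11},R_{1B},R_{2P},R_{22}\ge0$, and write $L_\alpha=R_\alpha+R'_\alpha$ for $\alpha\in\{2P,1B,22\}$. Suppose that

$$\begin{gathered}
R'_{2P}\ge A,\qquad R'_{1B}\ge0,\qquad R'_{22}\ge I(V_1;V_2|U),\\
R'_{1B}+R'_{22}\ge I(V_1,V_{12};V_2|U),
\end{gathered}\tag{III.2}$$

and

$$\begin{aligned}
R_{1P}+R_{11}+L_{2P}+L_{1B}+C&\le A+B+D &&\text{(III.3.A)}\\
R_{11}+L_{2P}+L_{1B}+C&\le A+B+E &&\text{(III.3.B)}\\
L_{2P}+L_{1B}+C&\le A+B+H &&\text{(III.3.C)}\\
R_{11}+L_{1B}+C&\le A+B+F &&\text{(III.3.D)}\\
L_{1B}+C&\le B+I &&\text{(III.3.E)}\\
C&\le B+I(Y_1;X_3|U,V_1,V_{12}) &&\text{(III.3.F)}\\
R_{11}+L_{1B}&\le A+G &&\text{(III.3.G)}\\
L_{1B}&\le J &&\text{(III.3.H)}\\[4pt]
R_{1P}+L_{2P}+L_{22}&\le K &&\text{(III.4.A)}\\
L_{2P}+L_{22}&\le L &&\text{(III.4.B)}\\
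L_{22}&\le M. &&\text{(III.4.C)}
\end{aligned}$$

The following constraints may be dropped:

- (a) (III.3.A), if $R_{1P}=R_{11}=L_{1B}=0$;
- (b) (III.3.B), if $R_{11}=L_{1B}=0$;
- (c) (III.3.C), if $L_{1B}=0$;
- (d) (III.4.A), if $L_{2P}=L_{22}=0$ and $X_3$ is constant.

Then $(R_1,R_2)=(R_{1P}+R_{11}+R_{1B},\,R_{2P}+R_{22})$ lies in the capacity region.

Here (III.3) is (III.2.E) and (III.2.G) of [1] with the minima written out. The only change of substance is the condition on $X_3$ in (d).

*Proof:* If $R_{2P}=0$, Lemma 1 in Appendix (A) lets us assume that $U_{2p},U_2$ are constant and $L_{2P}=0$. In that case these two variables and their indices are deleted from everything below.

Fix a small $\delta>0$ and set $\hat R=C+\delta$. Raise $R'_{2P}$ (unless deleted), $R'_{1B}$ and $R'_{22}$ by $\delta$. Lower each positive rate among $R_{1P},R_{2P},R_{22}$ by $3\delta$. The code uses these adjusted rates, which have the following property:

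> $(*)$ Each of (III.4.A), (III.4.B), (III.4.C), unless dropped, is strict whenever $R_{1P}$, $R_{2P}$, $R_{22}$, respectively, is positive.

**Codebook Construction**

There are $N$ blocks of length $n$, with independent codebooks. Each block carries fresh sub-messages $j,i,k$ of user 1, of rates $R_{1P},R_{11},R_{1B}$, and $m,l$ of user 2, of rates $R_{2P},R_{22}$. The bin indices $m',k',l'$ have rates $R'_{2P},R'_{1B},R'_{22}$. We call the nine variables in Table I *layers*.

TABLE I. THE LAYERS

| Layer $Z$ | Ancestors $\pi(Z)$ | Index | Rate |
|---|---|---|---|
| $U_{1p}$ | none | $j_p$ | $R_{1P}$ |
| $U_1$ | $U_{1p}$ | $j$ | $R_{1P}$ |
| $V_1$ | $U_{1p},U_1$ | $i$ | $R_{11}$ |
| $U_{2p}$ | $U_{1p}$ | $\mu_p$ | $L_{2P}$ |
| $U_2$ | $U_{1p},U_1,U_{2p}$ | $\mu=(m,m')$ | $L_{2P}$ |
| $V_{12}$ | $U,V_1$ | $(k,k')$ | $L_{1B}$ |
| $V_2$ | $U$ | $(l,l')$ | $L_{22}$ |
| $X_3$ | $U_{1p},U_{2p}$ | $c_p$ | $\hat R$ |
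| $\hat Y_2$ | $U,X_3$ | $c$ | $\hat R$ |

The *incoming state* $(j_p,\mu_p,c_p)$ of a block is the *outgoing state* $(j,\mu,c)$ of the preceding block. In block 1 it is fixed arbitrarily.

Go down the table. For each value of the indices of $Z$ and its ancestors, draw a fresh word from $p(z^n|\pi(z)^n)$, where $\pi(z)^n$ denotes the corresponding ancestor words. For a set $S$ of layers, write

$$q(s^n)=\prod_{Z\in S}p(z^n|\pi(z)^n),$$

suppressing the dependence on ancestors outside $S$.

**Encoding and Transmission**

A *search* is specified by a set $T$ of layers, an observation $\Omega$, and a collection of *free* indices in $T$. The other indices of $T$ and $\Omega$ are given. A *candidate* is a value of the free indices. It determines words $t^n$, and its *weight* is

$$\frac{p(t^n|\omega^n)}{q(t^n)}.\tag{III.5}$$

TABLE II. THE FOUR SEARCHES

| Search | $T$ | $\Omega$ | Free indices |
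|---|---|---|---|
| Sender 2 | $U_2,V_{12},V_2$ | $U_{1p},U_1,V_1,U_{2p}$ | $m',k',l'$ |
| Quantizer | $\hat Y_2$ | $U,X_3,Y_2$ | $c$ |
| Decoder 2 | $U_1,U_2,V_2$ | $U_{1p},U_{2p},X_3,Y_2$ | $j,\mu,(l,l')$ |
| Decoder 1 | $T_1$ | $Y_1$ | those of $T_1$ other than $j,\mu,c$ |

Let $T_0$ consist of all layers except $V_2$. If all of (III.3) holds before the adjustment, then $T_1=T_0$. In general $T_1$ is one of $\emptyset$, $\{U_{1p},U_1\}$, $\{U_{1p},U_1,V_1\}$ and $T_0$. It is chosen in Appendix (C), and it carries every sub-message of user 1 of positive rate.

- **[Sender 1]** draws its input from $p(x_1^n|u_{1p}^n,u_1^n,v_1^n)$.
- **[Sender 2]** selects $(m',k',l')$ with probability proportional to weight. It then draws its input from $p(x_2^n|u^n,v_1^n,v_{12}^n,v_2^n)$.
- **[Destination 2]** transmits the word $x_3^n$ of the incoming state. After the block it decodes as below, and then runs the quantizer, selecting $c$ with probability proportional to weight. Throughout, it uses its own estimates of the indices.

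If all weights vanish, the selection is arbitrary.

**Decoding**

**[Decoder 2]** After each block, it reads $(j,\mu,l)$ from a heaviest candidate.

**[Decoder 1]** It keeps track only of the state components that index layers in $T_1$. Given a proposed outgoing state of a block, it retains the $\lceil2^{4n\delta}\rceil$ heaviest candidates, or all of them if there are fewer. Each retained candidate proposes an outgoing state for the preceding block.

The decoder starts from *every* outgoing state of block $N$ and follows all these branches back to block 1. This produces a list of at most

$$\Lambda=2^{\,n(R_{1P}+L_{2P}+\hat R+4N\delta)+o(n)}\tag{III.6}$$

sequences of sub-messages of user 1.

**Probability of Error Analysis**

Consider the *aided* system, in which destination 2 is told the true $(j,\mu)$ after making each estimate and uses the true values from then on. Appendix (C) shows that, in one block of this system, each of the following has probability tending to one, uniformly in the incoming state and the sub-messages:

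1. Given the true outgoing state, decoder 1 retains the true candidate.
2. Decoder 2 estimates $(j,\mu,l)$ correctly, provided rule (d) is not used.

Each codebook is independent of the incoming state of its block. Hence, for fixed $N$, these events occur in all blocks with probability tending to one.

The actual and aided systems agree until the first error of decoder 2. If rule (d) is used, their channel inputs always agree because $X_3$ is constant, and $W_2$ has only one value. In either case, with probability tending to one, the actual system recovers $W_2$ and lists the true sequence of user 1.

It remains to resolve the list. Let $\mathcal W$ be the set of all sub-message sequences of user 1. Give this user $\lceil|\mathcal W|/(n\Lambda)\rceil$ messages, and assign to them independent uniform elements of $\mathcal W$. The transmitted element is uniform, and the other elements are independent of the list. The probability that any of them is listed is therefore at most $1/n$. Decoder 1 outputs the unique message whose element is listed.

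Fix this assignment, the codebooks and the terminals' random seeds so that the sum of the error probabilities is at most its mean. As $n\to\infty$, we obtain reliable deterministic codes whose rates are at least

$$R_1-7\delta-\frac{R_{1P}+L_{2P}+\hat R}{N}\qquad\text{and}\qquad R_2-6\delta,$$

where $(R_1,R_2)$ is the original pair. Let $N\to\infty$ and then $\delta\to0$. ∎

*Remark 1:* In [1], $U_{2p}$ carries only the previous $m$. A candidate of decoder 1 can then be right in $U_{2p}$ and wrong in $U_2$, through $m'$ alone. Forwarding $\mu=(m,m')$ removes these cases and leaves the total unknown rate $L_{2P}$ unchanged.

## IV. A COUNTEREXAMPLE TO THE UNRESTRICTED FOURTH RULE

In [1] and [2], rule (d) appears without any condition on $X_3$.

*Theorem 2:* Theorem 1 becomes false if the condition that $X_3$ is constant is removed from (d).

*Proof:* Let $Y_1=X_3\in\{0,1\}$ and let $Y_2$ be constant. In any code, $X_3^n$ is independent of the messages, and hence so is $Y_1^n$. No positive $R_1$ is achievable.

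Now take $X_3$ uniform and all auxiliary variables constant. Then $D=E=F=H=I=1$, and the other lettered constants vanish. Set $R_{1P}=1$ and all other rates to zero. Every constraint except (III.4.A) holds, and $L_{2P}=L_{22}=0$. The unrestricted rule would thus admit the pair $(1,0)$. ∎

The corrected rule still covers the specialization to the channel without destination cooperation [1, Corollary 3], where $X_3$ is constant.

## V. COMPARISON WITH EXISTING PROOFS

### A. The Proof of Chu and Su

The covering arguments of [1] for precoding, Marton binning and quantization are replaced by identity (C1) and Jensen's inequality. The estimate used there, Lemma 2, also bounds every decoding error. What remains of the eleven error events is the chain rule for mutual information.

The list replaces the two extra blocks and the relabeling step that starts backward decoding in [1]. The same analysis gives rules (a)–(c) and the case of equality in the constraints, which are not argued separately there.

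### B. General Coding Techniques

The theorem of Lee and Chung [8] reaches relay networks by unfolding them over the blocks. Its proof contains a general covering and packing analysis, which must control the dependence between channel inputs and unselected codewords. Here that dependence is accounted for exactly by (C1).

The basic calculation in Lemma 2 is that of [5], carried out for layered codebooks. Our contribution is the reduction of Theorem 1 to this one calculation.

## VI. CONCLUSION

The Chu–Su region, with its boundary and its first three dropping rules, follows from one first-moment estimate and a backward list decoder. The fourth rule holds when the relay input is constant and fails in general.

## APPENDIX (A)
### PROOF OF LEMMA 1

This lemma is needed only to secure $(*)$ when the constraints hold with equality.

*Lemma 1:* If the hypotheses of Theorem 1 hold with $R_{2P}=0$, then they hold for the same $(R_1,R_2)$ with $U_{2p},U_2$ constant and $L_{2P}=0$.

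*Proof:* Take $(U_{1p},U_{2p})$ as the new $U_{1p}$ and $(U_1,U_2)$ as the new $U_1$, and let the new $U_{2p},U_2$ be constant. The distribution still has the form (III.1). The constants $A,E,H,L$ become $0,F,I,M$, and all other information quantities in the theorem are unchanged.

Set $R'_{2P}=0$ and move the rate $\tau=\min(A,R_{11})$ from $R_{11}$ to $R_{1P}$. Here and below, $A$ has its old value.

- The constraints (III.2) still hold.
- Since the old $L_{2P}$ is at least $A\ge\tau$, (III.3.A) and (III.4.A) are preserved. If either was dropped, its rule still applies.
- If $\tau=A$, both sides of (III.3.D) and (III.3.G) decrease by $A$. Otherwise the new $R_{11}$ is zero, and they follow from (III.3.E) and (III.3.H), because $I\le F$ and $J\le G$.
- The new (III.3.B), (III.3.C) and (III.4.B) coincide with the new (III.3.D), (III.3.E) and (III.4.C).

The remaining constraints are unchanged. ∎

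## APPENDIX (B)
### PROOF OF LEMMA 2

Fix the incoming state and the sub-messages of one block. Let $\mathsf P$ be the joint distribution of its codebook, indices, channel inputs and outputs in the aided system. The indices actually used, and the nine words they determine, are called *true*.

Define a second distribution $\mathsf Q$ as follows. Choose $(m',k',l',c)$ uniformly. Draw the true words together with $x_1^n,x_2^n,y_1^n,y_2^n$ i.i.d. from (III.1). Let $\xi$ denote everything drawn so far. Then draw all other words by the rule of the codebook construction.

In a search, the *overlap* of a candidate is the set of layers $Z\in T$ for which it has the true indices of $Z$ and of all ancestors of $Z$. Only the true candidate has overlap $T$. For a set $S\subseteq T$ containing the ancestors in $T$ of its members, let $r(S)$ be the total rate of its free indices, and put

$$d(S)=\sum_{Z\in S}H(Z|\pi(Z))-H(S|\Omega),\qquad f(S)=d(S)-r(S).\tag{B1}$$

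Let $\Gamma_S$ be the total weight of the candidates with overlap $S$, divided by the number of all candidates.

*Lemma 2:* Under $\mathsf Q$, in each of the four searches:

1. $\mathbb E[\Gamma_\emptyset|\xi]\le1$ and $\mathbb E[\Gamma_S|\xi]\le2^{nf(S)+o(n)}$.
2. Given $\xi$, the expected number of candidates that have overlap $S$ and are at least as heavy as the true one is at most $2^{n(f(S)-f(T))+o(n)}$.

*Proof:* In each row of Table II, the ancestors of $T$ outside $T$ belong to $\Omega$, and their words do not depend on the free indices. A candidate with overlap $S$ has the true words in $S$. Its words $\bar s^n$ in $T\setminus S$ are other entries of the codebook, so their distribution given $\xi$ is $q(\bar s^n)$. Its conditional mean weight is therefore

$$\sum_{\bar s^n:\,q(\bar s^n)>0}q(\bar s^n)\,\frac{p(s^n,\bar s^n|\omega^n)}{q(s^n)\,q(\bar s^n)}\ \le\ \frac{p(s^n|\omega^n)}{q(s^n)}.\tag{B2}$$

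The right side is $1$ for $S=\emptyset$. In general it is $2^{nd(S)+o(n)}$, by the weak law of large numbers. At most a fraction $2^{-nr(S)}$ of the candidates have overlap $S$. This proves part 1.

The true weight is a function of $\xi$, and the same law gives $\Gamma_T=2^{nf(T)+o(n)}$. The number of candidates in part 2 is at most $\Gamma_S/\Gamma_T$, so part 2 follows from part 1. ∎

The distributions of the $o(n)$ terms do not depend on the incoming state or the sub-messages. All limits below are thus uniform in them.

## APPENDIX (C)
### PROBABILITY OF ERROR ANALYSIS FOR ONE BLOCK

**[From $\mathsf P$ to $\mathsf Q$]**

For sender 2, the possible nonempty overlaps are $\{U_2\}$, $\{U_2,V_{12}\}$, $\{U_2,V_2\}$ and $\{U_2,V_{12},V_2\}$. By (B1), their values of $d$ are

$$A,\qquad A,\qquad A+I(V_1;V_2|U),\qquad A+I(V_1,V_{12};V_2|U).$$

If $U_2$ was deleted, the first set is omitted and $A=0$. For the quantizer, $d(\{\hat Y_2\})=C$. By (III.2) and the adjustment of the rates, $f(S)\le-\delta$ for every nonempty overlap in both searches.

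Let $\Gamma$ and $\Gamma'$ be the average weights in these two searches. By Lemma 2, their means given $\xi$ are at most $1+\eta_n$, where $\eta_n\ge0$ tends to zero in probability.

Consider an outcome in the support of $\mathsf Q$. Let $w,w'$ be the true weights in the two searches and $\nu,\nu'$ the numbers of candidates. Write the probability of constructing its codebook as $q_0\rho$, where $q_0$ is the product of the nine factors for the true words. Then

$$\mathsf P=q_0\rho\cdot\frac{w}{\nu\Gamma}\cdot p(x_1^n|\cdot)\,p(x_2^n|\cdot)\,p(y_1^n,y_2^n|\cdot)\cdot\frac{w'}{\nu'\Gamma'}=\frac{\mathsf Q}{\Gamma\Gamma'},\tag{C1}$$

with the conditioning as in (III.1). Indeed, multiplying $q_0$ by $ww'$ replaces its factors for $U_2,V_{12},V_2,\hat Y_2$ by the corresponding factors of (III.1).

The function $(x,y)\mapsto(xy)^{-1/2}$ is convex for $x,y>0$. Jensen's inequality given $\xi$ yields

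$$\Phi:=\sum\sqrt{\mathsf P\mathsf Q}=\mathbb E_{\mathsf Q}\big[(\Gamma\Gamma')^{-1/2}\big]\ge\mathbb E_{\mathsf Q}\Big[\frac1{1+\eta_n}\Big]\to1.$$

By the Cauchy–Schwarz inequality, $\sum|\mathsf P-\mathsf Q|\le2\sqrt{1-\Phi^2}\to0$. It therefore suffices to analyze the decoders under $\mathsf Q$.

**[Decoder 2]**

A candidate whose first wrong index among $j,\mu,l$ is $j$, $\mu$ or $l$ has overlap $\emptyset$, $\{U_1\}$ or $\{U_1,U_2\}$, respectively. Such a candidate exists only if $R_{1P}$, $R_{2P}$ or $R_{22}$, respectively, is positive.

For these sets and for $T$, (III.1) gives $q(s)=p(s|u_{1p},u_{2p},x_3)$, so $d(S)=I(Y_2;S|U_{1p},U_{2p},X_3)$. The three values of $d(T)-d(S)$ are thus $K,L,M$, and the values of $r(T)-r(S)$ are the left sides of (III.4).

By $(*)$, if rule (d) is not used, $f(S)<f(T)$ in every case that occurs. Lemma 2 and Markov's inequality show that, with probability tending to one, no such candidate is as heavy as the true one.

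**[Decoder 1]**

First take $T=T_0$. Since $j,\mu,c$ are given, an overlap contains both or neither of the layers in each of the pairs $(U_{1p},U_1)$, $(U_{2p},U_2)$ and $(X_3,\hat Y_2)$. It also contains the ancestors of its members. Hence it is $T_0$ or one of the eight sets in Table III.

For any of these nine sets $S$, put $S'=S\setminus\{\hat Y_2\}$. By (III.1), $p(s')=q(s')$ unless $V_1,U_2\in S$, in which case

$$\frac{p(s')}{q(s')}=\frac{p(u_2|u_{1p},u_1,v_1,u_{2p})}{p(u_2|u_{1p},u_1,u_{2p})}.$$

Consequently (B1) becomes

$$d(S)=I(Y_1;S')+A\,\mathbf 1\{V_1,U_2\in S\}+I(\hat Y_2;Y_1,S'|U,X_3)\,\mathbf 1\{\hat Y_2\in S\}.\tag{C2}$$

In particular $d(T_0)=A+B+D$, and the chain rule gives the third column of the table.

TABLE III. THE OVERLAPS FOR DECODER 1

| $S$ | $r(T_0)-r(S)$ | $d(T_0)-d(S)$ |
|---|---|---|
| $\emptyset$ | $R_{1P}+R_{11}+L_{2P}+L_{1B}+\hat R$ | $A+B+D$ |
| $U_{1p},U_1$ | $R_{11}+L_{2P}+L_{1B}+\hat R$ | $A+B+E$ |
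| $U_{1p},U_1,V_1$ | $L_{2P}+L_{1B}+\hat R$ | $A+B+H$ |
| $U$ | $R_{11}+L_{1B}+\hat R$ | $A+B+F$ |
| $U,V_1$ | $L_{1B}+\hat R$ | $B+I$ |
| $U,V_1,V_{12}$ | $\hat R$ | $B+I(Y_1;X_3\mid U,V_1,V_{12})$ |
| $U,X_3,\hat Y_2$ | $R_{11}+L_{1B}$ | $A+G$ |
| $U,V_1,X_3,\hat Y_2$ | $L_{1B}$ | $J$ |

Let $f_0$ denote $f$ at $\delta=0$. Row by row, the constraints (III.3) say exactly that $f_0(S)\le f_0(T_0)$.

Choose $T_1$ to maximize $f_0$ over the nine sets, taking $T_0$ if it is a maximizer. If $T_1\ne T_0$, the constraint in its row is violated, so it was dropped under (a), (b) or (c). The condition of that rule ensures that every sub-message of user 1 outside $T_1$ has rate zero. Thus $T_1$ has the properties stated in Section III.

The overlaps in the search over $T_1$ are among the same nine sets, with the same values of $f$. Of the free rates, only $L_{2P}$, $L_{1B}$ and $\hat R$ can have been raised, each by at most $\delta$. Hence $f(S)-f(T_1)\le3\delta$ for every overlap $S$.

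By Lemma 2, the number of candidates at least as heavy as the true one has conditional mean at most $2^{3n\delta+o(n)}$. By Markov's inequality, this number is at most $2^{4n\delta}$ with probability tending to one, and the true candidate is then retained. ∎
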